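\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{problem}{Problem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bm}{\mathbf{m}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\EFA}{\textsc{EFA-IP}}
\newcommand{\HM}{\textsc{HM-EFA-IP}}

\title{Envy-freeness with Individual Payments:\\ Hardness for Identical Goods and Sharp Thresholds for Good Types}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bredereck, Deltl, Inamdar, Jain, and Pandey study the envy-free allocation of indivisible goods among additive agents who may pay one another up to individual budgets. They give algorithms for few agent types and few good types. They leave open whether few good types alone suffice, and whether the multiplicities of the types may be written in binary. We show that neither extension is possible unless $\mathrm{P}=\mathrm{NP}$, and we find the exact number of good types at which each fails.

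First, with binary-encoded values, the problem is NP-complete even if \emph{all goods are identical} and only two different budgets occur. For identical goods, it is polynomial-time solvable with a common budget or with unary values. Second, with binary multiplicities and a constant number of distinct valuations and budgets, it is polynomial-time solvable for one good type, but NP-complete for two good types and nine agent types. Third, with binary multiplicities and zero budgets, which is classical envy-freeness, it is NP-complete for \emph{two agent types and three good types}. Neither of these last two numbers can be lowered.
\end{abstract}

\section{Introduction}

Money is the usual remedy when indivisible goods cannot be divided without envy. If it comes from outside, or if agents can pay each other arbitrary amounts, then an envy-free outcome for additive valuations always exists and is easy to find~\cite{HS,Brustle}. Bredereck et al.~\cite{source} add the requirement that nobody pays more than she can afford. In their problem, \EFA, the payments sum to zero and every agent has her own budget. Zero budgets give back classical envy-freeness, so the problem is NP-hard.

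Several of their algorithms exploit repetition in the input. Let $n$ be the number of agents, $\tau$ the number of agent types, and $\lambda$ the number of good types. They show that \EFA{} is fixed-parameter tractable for $n+\lambda$. They also solve it in polynomial time for fixed $\tau$ and $\lambda$, provided that agents and goods are listed one by one, payments are integral, and budgets are unary. Two improvements are left open. Is \EFA{} fixed-parameter tractable for $\lambda$ alone? And does tractability for fixed $\tau$ and $\lambda$ survive when multiplicities are written in binary? For zero budgets, the second question is the remaining case of a problem of Nguyen and Rothe~\cite{NR}. We locate the point at which each improvement becomes impossible.

\vspace{.5em}
\textbf{Related work.}
Envy-free rent division under individual budgets is polynomial-time solvable~\cite{PVY}, but there every agent receives exactly one item. The closest precedent for our result on identical goods is due to Feldman et al.~\cite{FFLS}, who prove that revenue maximization in envy-free multi-unit auctions with budgets is NP-hard. In their model a seller keeps the money and may keep goods, and a bidder does not envy what she cannot afford. None of this holds in \EFA.

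Few item types have also been studied without money. Gorantla et al.~\cite{GMV} give conditions under which many copies of each type guarantee an envy-free allocation. Aziz et al.~\cite{ALRS} decide existence in polynomial time for two types of chores. Lin et al.~\cite{Lin} obtain a dichotomy in the number of item types for resolving envy by adding goods. In that problem, an initial allocation of other goods is part of the input.

For binary multiplicities, the main tool is the integer cone algorithm of Goemans and Rothvo\ss~\cite{GR}. It maximizes egalitarian welfare in polynomial time when $\tau$ and $\lambda$ are both fixed~\cite{NR,NE}. Nguyen and Elbassioni~\cite{NE} prove several welfare objectives NP-hard for two or three item types, using unboundedly many agent types. Our two reductions for binary multiplicities keep both numbers constant, and thus separate envy-freeness from egalitarian welfare. They start from the quadratic congruence problem of Manders and Adleman~\cite{MA}.

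\vspace{.5em}
\textbf{Our contributions.}
Throughout, valuations are additive and non-negative, allocations are complete, and payments are real. Table~\ref{tab:results} gives an overview.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Setting & Polynomial time & NP-complete\\
\midrule
Agents and goods listed & $\lambda=1$ with a common budget & $\lambda=1$ with two budgets\\
one by one & or unary values [Thm.~\ref{thm:dp}] & [Thm.~\ref{thm:one}]\\[4pt]
Binary multiplicities, & $\lambda=1$ or $\tau=1$ & $\lambda=2$, $\kappa=9$\\
$\kappa$ and $\lambda$ fixed & [Thm.~\ref{thm:poly}] & [Thm.~\ref{thm:two}]\\[4pt]
Binary multiplicities, zero budgets, & $\lambda\le2$ or $\tau=1$ & $\lambda=3$, $\tau=2$\\
$\tau$ and $\lambda$ fixed & [Thm.~\ref{thm:poly}] & [Thm.~\ref{thm:three}]\\
\bottomrule
\end{tabular}
\caption{Summary of results. The number of distinct valuation--budget pairs is $\kappa$. Values and budgets are encoded in binary unless stated otherwise.}
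\label{tab:results}
\end{table}

Our main result is that \EFA{} with binary-encoded values is NP-complete for a single good type and two different budgets (Thm.~\ref{thm:one}). Hence there is not even an XP algorithm for $\lambda$, unless $\mathrm P=\mathrm{NP}$. This hardness is not inherited from classical envy-freeness. It is caused by the budgets being \emph{individual}: identical goods are easy under any common budget. They are also easy for unary values, so the hardness cannot be made strong (Thm.~\ref{thm:dp}).

For binary multiplicities and zero budgets, we classify all fixed pairs $(\tau,\lambda)$. The problem is NP-complete if $\tau\ge2$ and $\lambda\ge3$, and polynomial-time solvable otherwise (Cor.~\ref{cor:dichotomy}). Allowing payments, with a constant number of valuations and budgets, lowers the threshold by exactly one good type (Thms.~\ref{thm:two} and~\ref{thm:poly}). The matching algorithms are short applications of known techniques.

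\section{Preliminaries}

Let $\N=\{0,1,\dots\}$ and $[k]=\{1,\dots,k\}$. For a vector $X$, we write $|X|$ for the sum of its entries and $\|X\|$ for its maximum norm.

The goods are described by a \emph{supply} $\bm\in\N^\lambda$, and $m=|\bm|$ is their number. A \emph{bundle} is a vector in $\N^\lambda$. Each of the $n$ agents $a$ has a valuation $v_a\in\N^\lambda$ and a budget $b_a\in\N$. The largest entry of any valuation is $v_{\max}$. A \emph{solution} gives each agent a bundle $X_a$ and a received payment $p_a\in\R$ such that
\[
\sum_a X_a=\bm,\qquad \sum_a p_a=0,\qquad p_a\ge-b_a,\qquad v_a\cdot X_a+p_a\ge v_a\cdot X_{a'}+p_{a'}
\]
for all agents $a,a'$. If all budgets are zero, then so are all payments. Agents with the same valuation form a \emph{type}, and agents with the same valuation and budget form a \emph{class}. There are $\tau$ types and $\kappa$ classes.

\begin{problem}[\EFA~\cite{source}]\ \\
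\textbf{Input:} A list of all agents and all goods, with values and budgets in binary.\\
\textbf{Question:} Is there a solution?
\end{problem}

\begin{problem}[\HM, the high-multiplicity variant]\ \\
\textbf{Input:} The supply, and the valuation, budget, and size of each class, all in binary.\\
\textbf{Question:} Is there a solution?
\end{problem}

For a given allocation, suitable payments are found by linear programming~\cite{source}, so \EFA{} is in NP. We use the following known results.

\begin{proposition}[Manders and Adleman~\cite{MA}]\label{prop:ma}
Given natural numbers $\beta,\gamma,N$ in binary, it is NP-complete to decide whether there is an integer $\xi$ with $0\le\xi\le\gamma$ and $\xi^2\equiv\beta\pmod N$.
\end{proposition}

We call such a $\xi$ a \emph{small root}. We may assume that
\begin{equation}\label{eq:normal}
N\ge100,\qquad 1\le\beta<N,\qquad 1\le\gamma\le N/2.
\end{equation}
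Indeed, the cases $N<100$, $\beta\equiv0$, and $\gamma=0$ are trivial, and the least non-negative root, if there is one, is at most $N/2$.

\begin{proposition}\label{prop:tools}
For every fixed $d$, the following tasks take polynomial time.
\begin{itemize}
\item[(a)] Deciding a mixed integer linear program with $d$ integer variables~\cite{Lenstra}.
\item[(b)] Deciding whether a given vector is a sum of integer points, with repetitions allowed, of a given rational polytope in $\R^d$~\cite{GR}.
\item[(c)] Minimizing a rational quadratic polynomial over the integer points of a rational polytope in $\R^d$ (a theorem of Wei, as stated in \cite[Prop.~20]{DelPia}; see also Ari and Hildebrand~\cite{AH}).
\end{itemize}
\end{proposition}

The recent result (c) is needed only in Theorem~\ref{thm:poly}(c), and only if some agents value every good at zero.

\section{Initial Observations}

We begin with two normal forms for solutions.

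\subsection{When all goods are identical}

Let $\lambda=1$, so that values and bundles are numbers. Name the agents $0,\dots,n-1$ so that $v_0\ge\dots\ge v_{n-1}$, with agents of equal value ordered by non-increasing budget. If agent $j$ receives $x_j$ goods, put
\[
d_j=x_j-x_{j+1},\qquad \pi_j=p_{j+1}-p_j\qquad(0\le j\le n-2).
\]
We think of $d_j$ \emph{layers}, each of which gives one good to each of the agents $0,\dots,j$. Their total price per agent is $\pi_j$. For a complete allocation and balanced payments, summation gives
\begin{equation}\label{eq:layers}
m=nx_{n-1}+\sum_j(j+1)d_j,\qquad np_{n-1}=\sum_j(j+1)\pi_j,\qquad -np_0=\sum_j(n-1-j)\pi_j.
\end{equation}
The next lemma is the standard single-crossing argument.

\begin{lemma}\label{lem:layers}
If there is a solution, then there is one with $x_0\ge\dots\ge x_{n-1}$. For such an allocation, the payments eliminate envy if and only if $v_{j+1}d_j\le\pi_j\le v_jd_j$ for all $j$.
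\end{lemma}

\begin{proof}
Adding the two envy constraints between agents $j<k$ gives $(v_j-v_k)(x_j-x_k)\ge0$. So $x_j<x_k$ implies $v_j=v_k$, and then $p_j\ge p_k\ge-b_k\ge-b_j$. In that case the two agents can exchange their bundles and payments. Such exchanges sort the allocation.

The stated inequalities are the envy constraints between neighbors. Summing them from $j$ to $k-1$ gives $v_k(x_j-x_k)\le p_k-p_j\le v_j(x_j-x_k)$, which are the constraints between $j$ and $k$.
\end{proof}

\subsection{When agents share a class}

The following lemma applies the averaging argument of Eisenbrand and Shmonin~\cite{ES} to bundle--payment pairs. An integer vector is \emph{primitive} if its entries have greatest common divisor one.

\begin{lemma}\label{lem:primitive}
If there is a solution, then there is one in which any two distinct bundles within a class differ by a primitive vector. In particular, \HM{} is in NP for every fixed $\lambda$.
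\end{lemma}

\begin{proof}
Take a solution that minimizes $\sum_aX_a\cdot X_a$. Suppose that two agents of one class hold pairs $P=(X,p)$ and $P'=(X',p')$, where $X'-X\ne0$ is divisible by some $k\ge2$. Give them $P+(P'-P)/k$ and $P'-(P'-P)/k$ instead. The two agents are indifferent among all four pairs. The new pairs are convex combinations of the old ones, so they respect the common budget and nobody envies them. The totals are unchanged and the sum of squares drops, a contradiction.

Distinct bundles within a class are now distinct modulo $2$, so each class uses at most $2^\lambda$ of them. These bundles and their multiplicities form a certificate. Since equal bundles must come with equal payments, it is checked by a linear program of polynomial size.
\end{proof}

\section{Lower Bounds}

We give three reductions. Auxiliary notation is local to each subsection.

\subsection{When there is one good type}

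Our instance has rich agents with high values and poor agents with a low value. The rich cannot afford all the goods. The poor can afford the rest only if the rich pay enough. We place the values near a hyperbola on which these opposing requirements collapse to an equation between sums of unit fractions.

\begin{theorem}\label{thm:one}
\EFA{} is NP-complete, even when all goods are identical, all values are positive, and only two different budgets occur.
\end{theorem}

\begin{proof}
We reduce from the following problem. Given $s_1,\dots,s_r\in\N$ with sum $\Sigma$, a target $T\le\Sigma$, and $\ell\le r$, is there a set $I\subseteq[r]$ with $|I|=\ell$ and $\sum_{i\in I}s_i=T$? This is NP-hard, by padding a \textsc{Subset Sum} instance with zeros.

Let $q_1<\dots<q_r$ be the first $r$ primes above $4r$. They are polynomially bounded in $r$, and $\sum_i1/q_i<1$. Put
\begin{gather*}
J=2q_r,\qquad m=10r(J+1),\qquad n=m+2r+1,\qquad \Lambda^*=4\sum_iq_is_i,\\
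\alpha=J!\,(3\Lambda^*+2),\qquad \Pi^*=\alpha\Big(r+\ell+\sum_i\frac1{q_i}\Big)-(4\Sigma-2T).
\end{gather*}
Note that $0\le4\Sigma-2T\le\Lambda^*$ and $0<\Pi^*\le(2r+1)\alpha$. Let $\varepsilon_{q_i}=4s_i$ and $\varepsilon_{2q_i}=s_i$ for $i\in[r]$, and let $\varepsilon_j=\Lambda^*+1$ for all other $j\in[J]$. There are $m$ goods and $n$ agents, with values
\[
v_0=2\alpha,\qquad v_j=\alpha+\frac\alpha j-\varepsilon_j\quad(j\in[J]),\qquad v_j=\alpha\quad(j>J).
\]
The numbers $\alpha/j$ for $j\in[J]$ are distinct positive multiples of $3\Lambda^*+2$, and $0\le\varepsilon_j\le\Lambda^*+1$. Hence the values are non-increasing. Agents $j>J$ have budget $b$ and agents $j\le J$ have budget $B$, where
\[
b=\frac{(2r+1)\alpha-\Pi^*+\Lambda^*}{n}\ge0,\qquad B=b+\Pi^*<(2r+2)\alpha.
\]
Multiplying all values and budgets by $n$ makes them integral without changing the answer. We analyze the unscaled instance. The construction takes polynomial time.

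\smallskip\noindent\textbf{Correctness.}
Consider a sorted complete allocation with balanced, envy-eliminating payments. Since $m<n$, we have $x_{n-1}=0$. Define
\[
\Pi=\sum_{j=0}^J\pi_j,\qquad \Lambda=\sum_{j=0}^J\big(\alpha(j+1)d_j-j\pi_j\big).
\]
Lemma~\ref{lem:layers} gives $\pi_j=\alpha d_j$ for $j>J$. With \eqref{eq:layers}, this yields
\[
np_{n-1}=\alpha m+\Pi-\Lambda,\qquad -p_{J+1}=\alpha x_{J+1}-p_{n-1},\qquad -p_0=\Pi-p_{J+1}.
\]
The payments are non-decreasing in $j$, so all budgets are respected exactly when $-p_{J+1}\le b$ and $-p_0\le B$. Substituting, these two conditions become
\begin{equation}\label{eq:budgets}
\alpha n(x_{J+1}-1)+\Lambda-\Lambda^*\le\min\big\{\Pi-\Pi^*,\ (n-1)(\Pi^*-\Pi)\big\}.
\end{equation}
For $j\in[J]$, let $\delta_j=\alpha(1+1/j)d_j-\pi_j$. Since $\pi_j\le v_jd_j$, we have
\begin{equation}\label{eq:discount}
\delta_j\ge\varepsilon_jd_j,\qquad \Lambda=\alpha d_0+\sum_{j\in[J]}j\delta_j,\qquad \Pi=\pi_0+\alpha\sum_{j\in[J]}\Big(1+\frac1j\Big)d_j-\sum_{j\in[J]}\delta_j.
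\end{equation}

\smallskip\noindent($\Rightarrow$)
Let $I$ be a set as required. Put $d_{2q_i}=2$ for $i\in I$ and $d_{q_i}=1$ for $i\notin I$. These layers use at most $2r(J+1)$ goods, so the number $m'$ of remaining goods satisfies $J+1<m'<n$. Put $d_{m'-1}=1$, and let $x_{n-1}$ and all other $d_j$ be zero. Choose the balanced payments with $\pi_j=v_jd_j$ for all $j$. They eliminate envy by Lemma~\ref{lem:layers}. We have $x_{J+1}=1$ and $\delta_j=\varepsilon_jd_j$, so \eqref{eq:discount} gives $\Lambda=\Lambda^*$ and $\Pi=\Pi^*$. Thus \eqref{eq:budgets} holds.

\smallskip\noindent($\Leftarrow$)
Take a sorted solution. Suppose first that $x_{J+1}=0$. Then there are at least $10r$ layers, each with $j+1\le n/10$ and price at least $\alpha$. By \eqref{eq:layers}, $-p_0\ge9r\alpha>B$, a contradiction. So $x_{J+1}\ge1$, and \eqref{eq:budgets} implies
\begin{equation}\label{eq:squeeze}
|\Pi-\Pi^*|\le\Lambda^*-\Lambda.
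\end{equation}
In particular, $0\le\Lambda\le\Lambda^*$. By \eqref{eq:discount}, we get $d_0=0$, hence $\pi_0=0$, and also $0\le\sum_j\delta_j\le\Lambda^*$. Moreover, $d_j=0$ for every $j\in[J]$ that is not of the form $q_i$ or $2q_i$.

We claim that
\begin{equation}\label{eq:egypt}
\sum_{j\in[J]}\Big(1+\frac1j\Big)d_j=r+\ell+\sum_i\frac1{q_i}.
\end{equation}
After multiplication by $\alpha$, both sides are multiples of $3\Lambda^*+2$. They are then within $\Lambda^*$ of $\Pi$ and $\Pi^*$, respectively. By \eqref{eq:squeeze} they differ by at most $3\Lambda^*$, which proves the claim.

Let $D=\sum_{j\in[J]}d_j$ and $e_i=2d_{q_i}+d_{2q_i}$. Equation \eqref{eq:egypt} gives $D\le2r$, so $0\le e_i\le4r<q_i$. It also gives
\[
\sum_i\frac{e_i-2}{q_i}=2(r+\ell-D)\in\Z.
\]
As the $q_i$ are distinct primes, $q_i$ divides $e_i-2$. Therefore $e_i=2$ for all $i$, and $D=r+\ell$. So $(d_{q_i},d_{2q_i})$ equals $(0,2)$ for all $i$ in some set $I$ of size $\ell$, and $(1,0)$ for all other $i$.

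It follows that $\sum_jj\varepsilon_jd_j=\Lambda^*\ge\Lambda$. By \eqref{eq:discount}, this forces $\delta_j=\varepsilon_jd_j$ for all $j\in[J]$ and $\Lambda=\Lambda^*$. Now \eqref{eq:squeeze} gives $\Pi=\Pi^*$, that is, $4\Sigma-2\sum_{i\in I}s_i=4\Sigma-2T$. Hence $\sum_{i\in I}s_i=T$.
\end{proof}

\subsection{When there are two agent types and three good types}

With constantly many types, an instance consists of constantly many numbers, and hardness has to come from arithmetic. We confine one agent type to two bundles whose difference depends on an unknown $x$. The number of agents who take the second bundle is proportional to $x$ as well. Their total demand then contains the term $x^2$.

\begin{theorem}\label{thm:three}
\HM{} is NP-complete, even with two agent types, three good types, positive values, and zero budgets.
\end{theorem}

Let $(\beta,\gamma,N)$ satisfy \eqref{eq:normal}. Put
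\[
M=100N^2,\qquad n_1=MN+1,\qquad n_2=M^3N,\qquad E=M^2-n_1,\qquad F=M^2N+n_1.
\]
For integers $x,y$, define the integer vectors
\begin{align*}
\be&=(E,\,-M^2,\,-M^2), & U(x,y)&=\big(MNy,\ M(N-x),\ M^2x+M\big),\\
\bff&=(0,\,F,\,-M), & Z(x,y)&=M^2\big(N-\gamma-1,\ \gamma+1,\ \tfrac12\big)-(y,\,x-y,\,x-y).
\end{align*}
The supply is
\[
\bm=n_2Z(0,0)+C,\qquad\text{where } C=n_1U(0,0)+M\beta\,\be.
\]
It is positive, because $\|C\|\le n_1MN+M^3(N-1)<n_2$. Comparing the coefficients of $x$ and $y$ verifies the identity
\begin{equation}\label{eq:identity}
\bm-n_2Z(x,y)=n_1U(x,y)+Mx\,\bff+M(\beta+Ny)\,\be.
\end{equation}
With $H=m+1$, there are $n_1$ agents of type 1 and $n_2$ agents of type 2, whose valuations are
\[
v=\big(M^2(M+1)n_1,\ ME,\ FE\big)\qquad\text{and}\qquad w=(H^2+H,\ H^2+1,\ H^2).
\]
All numbers have $O(\log N)$ bits. Since $w\cdot X=H^2|X|+HX_1+X_2$, a type-2 agent always prefers a bundle with more goods, and she is never indifferent between distinct bundles.

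We first determine when a type-1 agent is indifferent.

\begin{lemma}\label{lem:lattice}
We have $\{d\in\Z^3:v\cdot d=0\}=\Z\be+\Z\bff$ and $v\equiv M^3(0,1,-1)\pmod{n_1}$.
\end{lemma}

\begin{proof}
Clearly $v\cdot\bff=0$, and $v\cdot\be=0$ because $F+M=(M+1)n_1$. Modulo $M$, $M+1$, and $n_1$, the number $E$ is congruent to $-1$, $N$, and $M^2$, respectively. As $N$ divides $M$, all three residues are units. So $E$ is coprime to the first entry of $v$.

If $v\cdot d=0$, then $E$ therefore divides $d_1$. Subtracting a multiple of $\be$, we may assume $d_1=0$ and thus $Md_2+Fd_3=0$. Since $F\equiv1\pmod M$, the vector $d$ is an integer multiple of $\bff$. The congruence follows from $E\equiv M^2$ and $F\equiv-M$ modulo $n_1$.
\end{proof}

The remaining comparisons are decided by the leading terms in $M$.

\begin{lemma}\label{lem:estimates}
Let $x,y,i,j$ be integers with $0\le y\le N+1$, $y\le x\le2N+2$, $0\le i\le3$, and $0\le j\le2N$. Let $X=U(x,y)+i\bff+j\be$ and $Z=Z(x,y)$.
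\begin{itemize}
\item[(a)] If $X\ge0$, then $j\le Ni$ and $j\le x$.
\item[(b)] If $Ni-j+x\le N$, then $|X|<|Z|$. Otherwise, $|X|>|Z|$.
\item[(c)] We have $v\cdot X\ge v\cdot Z$ if and only if $x\ge N-\gamma$.
\end{itemize}
\end{lemma}

\begin{proof}
We can write
\[
X=M^2(j,\ Ni-j,\ x-j)+\big(MNy-n_1j,\ M(N-x)+n_1i,\ M(1-i)\big).
\]
The second vector has $\ell_1$-norm at most $3MN^2+5MN+2M\le M^2/25$. This proves (a). It also proves (b), since $|Z|$ is within $M^2/25$ of $M^2(N+\frac12)$.

For (c), let $U=U(x,y)$ and note that $v\cdot X=v\cdot U$. From $n_1/M^2\le2N/M$ we get
\[
\big\|v/(M^4N)-(1,0,1)\big\|\le2N/M.
\]
The $\ell_1$-norms of $U$ and $Z$ are at most $3NM^2$. Replacing $v/(M^4N)$ by $(1,0,1)$ thus changes their values by at most $6MN^2=0.06M^2$. Furthermore, $U_1+U_3$ and $Z_1+Z_3$ are within $0.04M^2$ of $M^2x$ and $M^2(N-\gamma-\frac12)$. So $v\cdot U/(M^6N)$ and $v\cdot Z/(M^6N)$ are within $0.1$ of $x$ and $N-\gamma-\frac12$, respectively.
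\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:three}]
Membership in NP is Lemma~\ref{lem:primitive}. We show that a small root exists if and only if there is an envy-free allocation.

\smallskip\noindent($\Rightarrow$)
Let $\xi$ be a small root. Put $x=N-\xi$ and $y=(x^2-\beta)/N$, so that $0\le y\le x\le N$. Every type-2 agent receives $Z(x,y)\ge0$. Of the type-1 agents, $Mx<n_1$ receive
\[
U(x,y)+\bff+x\be=\big(MNy+Ex,\ (M^2+M)(N-x)+n_1,\ 0\big)\ge0,
\]
and the others receive $U(x,y)\ge0$. The allocation is complete by \eqref{eq:identity}. There is no envy within type 1 by Lemma~\ref{lem:lattice}, and none between the types by Lemma~\ref{lem:estimates}(b) and (c).

\smallskip\noindent($\Leftarrow$)
In an envy-free allocation, all type-2 agents hold the same bundle $Z=Z(0,0)-\delta$, where $\delta\in\Z^3$. The type-1 agents together hold $S=n_2\delta+C$. From $S\ge0$ and $\|C\|<n_2$ we obtain $\delta\ge0$. As type 2 envies nobody, every bundle has at most $|Z|\le M^2(N+\frac12)$ goods. Hence $|S|\le n_1M^2(N+\frac12)\le n_2(N+1)$, and so $\|\delta\|\le N+1$.

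All type-1 bundles have the same value under $v$. Thus $n_1$ divides $v\cdot S=n_2\,v\cdot\delta+n_1\,v\cdot U(0,0)$. Since $n_1$ is coprime to $M$ and $N$, Lemma~\ref{lem:lattice} gives $\delta_2\equiv\delta_3\pmod{n_1}$, and therefore $\delta_2=\delta_3$. So $Z=Z(x,y)$ for $y=\delta_1$ and $x=\delta_1+\delta_2$, and these lie in the ranges of Lemma~\ref{lem:estimates}.

By \eqref{eq:identity}, the common value of the type-1 bundles is $v\cdot U(x,y)$. By Lemma~\ref{lem:lattice}, each type-1 agent $a$ holds a bundle $U(x,y)+i_a\bff+j_a\be$ with $i_a,j_a\in\Z$. Since $\be$ and $\bff$ are linearly independent, \eqref{eq:identity} gives
\begin{equation}\label{eq:sums}
\sum_ai_a=Mx,\qquad\sum_aj_a=M(\beta+Ny).
\end{equation}

Fix a type-1 agent and drop the index. The first two entries of her bundle, $MNy+Ej$ and $M(N-x)-M^2j+Fi$, lie in $[0,M^2(N+\frac12)]$. Since $MNy<E$ and $E\ge0.9M^2$, the first entry gives $0\le j\le2N$. The second then gives $-F<Fi<4F$, so $0\le i\le3$. Lemma~\ref{lem:estimates}(a) and (b) now yield
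\[
0\le j\le x\qquad\text{and}\qquad0\le Ni-j\le N-x.
\]
In particular, $x\le N$. Adding the two chains shows that $i\in\{0,1\}$. If $i=0$, then $j=0$, and if $i=1$, then $j=x$.

Thus $j_a=xi_a$ for every $a$, and \eqref{eq:sums} gives $x^2=\beta+Ny$. Finally, $x\ge N-\gamma$ by Lemma~\ref{lem:estimates}(c). So $N-x$ is a small root.
\end{proof}

\subsection{When there are two good types and payments}

Without money, two good types leave too little room for this kind of gadget (Theorem~\ref{thm:poly}). We now show that payments can take the place of the third type.

\begin{theorem}\label{thm:two}
\HM{} is NP-complete, even with two good types, nine classes, and two different budgets.
\end{theorem}

\begin{proof}
Membership in NP is Lemma~\ref{lem:primitive}. Let $(\beta,\gamma,N)$ satisfy \eqref{eq:normal}, and put
\[
s=10N,\qquad E=N^9,\qquad W=N^{11},\qquad H=N^{30},\qquad O=(W,W).
\]
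The linear map $\psi(X)=(X_1+X_2,\ EX_1+(E+1)X_2)$ is a bijection of $\Z^2$. We call $\psi(X-O)$ the \emph{position} of the bundle $X$. Let $\phi_\sigma(t,h)=h-\sigma t$. Under the valuation $(E-\sigma,E+1-\sigma)$, the value of a bundle is $\phi_\sigma$ of its position, plus a constant.

The following table defines the classes, together with positions $Z_i(\xi,y)$ for $i\le7$.
\begin{center}
\begin{tabular}{@{}cccccl@{}}
\toprule
class $i$ & size $n_i$ & budget & slope $\sigma_i$ & sign & $Z_i(\xi,y)$\\
\midrule
1 & $H-1$ & 0 & $s$ & $+$ & $(-7N,-11N)+(\xi-N)(1,s)$\\
2 & $H^2$ & 0 & $s$ & $-$ & $(-7N,-11N)$\\
3 & $4sN$ & 0 & $2$ & $+$ & $(-5N-y,-6N)$\\
4 & $H-2s\gamma$ & 0 & $1$ & $+$ & $(-2\xi,0)$\\
5 & $N^6$ & $2N$ & $1/(2N)$ & $+$ & $(0,1)$\\
6 & $H^3$ & 0 & $-s$ & $+$ & $(1,0)$\\
7 & $H+1$ & 0 & $-s$ & $-$ & $(1,0)+\xi(1,-s)$\\
8 & $2s\gamma$ & $2N$ & $1/(2N)$ & & \\
9 & $N^8$ & 0 & & & \\
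\bottomrule
\end{tabular}
\end{center}
With $n_+=n_1+\dots+n_8\le1.1H^3$, the supply is
\[
\bm=n_+O+\psi^{-1}\Big((4s\beta,0)+\sum_{i\le7}n_iZ_i(0,0)\Big).
\]
For $0\le\xi,y\le N$ we have $\|\psi^{-1}(Z_i(\xi,y))\|\le W/10$, so these positions belong to non-negative bundles. It follows also that $\|\bm/n_+-O\|\le W/5$. Hence $\bm>0$ and $m\le3H^3W$.

Let $\varepsilon=1/(2N(m+1))$. Class $i\le7$ has the valuation $(3N/\varepsilon)(E-\sigma,E+1-\sigma)$, where $\sigma=\sigma_i\pm\varepsilon$ with the sign from the table. Its values are positive multiples of $3N$. It ranks bundles by $\phi_{\sigma_i}$ and breaks ties by the number of goods, because $\phi_{\sigma_i}$ takes values in $\frac1{2N}\Z$ and $\varepsilon m<\frac1{2N}$. In particular, it is never indifferent between distinct bundles. Class 8 has the integral valuation $2N(E-\sigma_8,E+1-\sigma_8)$, so it ranks positions by $2Nh-t$. Class 9 values both goods at zero. All numbers have $O(\log N)$ bits.

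\smallskip\noindent\textbf{Correctness.}
Suppose that all agents of each class $i\le7$ have the same position $Z_i$, and let $\Delta_i=Z_i-Z_i(0,0)$. Let $Y_a$ be the position of agent $a$ of class 8, and let $S$ be the sum of the bundles of class 9. The allocation is complete if and only if
\begin{equation}\label{eq:digits}
H^3\Delta_6+H^2\Delta_2+H(\Delta_1+\Delta_4+\Delta_7)+\Theta=0,
\end{equation}
where
\[
\Theta=\Delta_7-\Delta_1+4sN\Delta_3+\sum_a(Y_a-Z_4)-(4s\beta,0)+N^6\Delta_5+\psi(S).
\]

\smallskip\noindent($\Rightarrow$)
Let $\xi$ be a small root and $y=(\xi^2-\beta)/N$. Then $1\le\xi\le N/2$ and $0\le y\le\xi$. Put $Z_i=Z_i(\xi,y)$ and $S=0$. Place $2s\xi$ agents of class 8 at $Z_5$ and the others at $Z_4$. Then $\Theta=(4s(\xi^2-Ny-\beta),0)=0$, and \eqref{eq:digits} holds. Every agent at $Z_5$ pays $2N-2\xi$, and the proceeds are shared equally among all agents. This respects the budgets.

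The points $Z_1,\dots,Z_7$ have strictly increasing first coordinates. The segments between consecutive points have slopes
\[
s,\qquad\frac{5N}{2N-y}\in\big[\tfrac52,\tfrac{10}3\big],\qquad\frac{6N}{5N+y-2\xi}\in\big[\tfrac65,\tfrac32\big],\qquad\frac1{2\xi}\in\big[\tfrac1N,\tfrac12\big],\qquad-1,\qquad-s.
\]
These strictly interlace the decreasing sequence of the seven numbers $\sigma_i\pm\varepsilon$. Hence class $i\le7$ strictly prefers its own bundle to every other allocated bundle, including the empty one. The margin is at least $3N$, which exceeds every difference in payments. Equal bundles come with equal payments, so these classes envy nobody.

For class 8, the function $2Nh-t$ increases along the chain up to $Z_5$ and then decreases. Its values at $Z_4,Z_5,Z_6$ are $2\xi$, $2N$, and $-1$. After payments, $Z_4$ and $Z_5$ are therefore both optimal. Class 9 receives the largest payment. So we have a solution.

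\smallskip\noindent($\Leftarrow$)
Take any solution. We recover the intended structure in four steps.

\emph{Step 1: payments are small.}
Every agent of class 9 receives the largest payment. The budgets sum to $2N(N^6+2s\gamma)<N^8$, so all payments lie in $[-2N,1)$. They cannot offset a difference of $3N$ in value. Hence each class $i\le7$ has a common position $Z_i$, and
\begin{equation}\label{eq:wall}
\phi_{\sigma_i}(Y)\le\phi_{\sigma_i}(Z_i)\qquad\text{for the position $Y$ of every allocated bundle.}
\end{equation}
Classes 4 and 6 receive non-negative payments. Agents of class 8 receive less than $1$ and have integral values. Thus
\begin{equation}\label{eq:pin}
\phi_{\sigma_8}(Y_a)\ge\phi_{\sigma_8}(Z_i)\qquad\text{for $i\in\{4,6\}$ and all $a$ in class 8.}
\end{equation}

\emph{Step 2: the terms of \eqref{eq:digits} vanish separately.}
The bundle of class 6 has at most $m/H^3\le3W$ goods. This class values the two goods within a factor of two, so every bundle has at most $6W$ goods. Hence the vectors $\Delta_i$, the vectors $Y_a-Z_4$, and the $\psi$-images of all bundles have norm at most $N^{21}$. It follows that $\|\Theta\|\le2N^8\cdot N^{21}<H$. Reducing \eqref{eq:digits} modulo $H$ repeatedly gives
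\[
\Theta=0,\qquad\Delta_1+\Delta_4+\Delta_7=0,\qquad\Delta_2=0,\qquad\Delta_6=0.
\]
By \eqref{eq:wall}, $\phi_s(Z_1)=\phi_s(Z_2)$ and $\phi_{-s}(Z_6)=\phi_{-s}(Z_7)$. So $\Delta_1=\xi(1,s)$ and $\Delta_7=\xi'(1,-s)$ for some integers $\xi,\xi'$, and
\begin{equation}\label{eq:sliders}
Z_4=\big(-\xi-\xi',\ s(\xi'-\xi)\big),\qquad\Delta_7-\Delta_1=\big(\xi'-\xi,\ -s(\xi+\xi')\big).
\end{equation}

\emph{Step 3: $S=0$, $Z_5=(0,1)$, and $Z_4=(-2\xi,0)$.}
Let $(t,h)$ be the position of an agent of class 3, 4, 5, or 8, and let $\sigma\in(0,2]$ be the slope of her class. Comparing with $Z_2$ and $Z_6$ by \eqref{eq:wall} and \eqref{eq:pin} gives
\[
\sigma(t-1)\le h\le\min\{s(1-t),\ s(t+7N)\}.
\]
This forces $t\le1$. It also forces $t>-8N$, since otherwise $s(t+7N)\le st/8<2(t-1)\le\sigma(t-1)$. Consequently $|h|\le80N^2$.

Applying these bounds to $Z_4$ in \eqref{eq:sliders} gives $\|\Delta_7-\Delta_1\|\le80N^2$. From $\Theta=0$ and $n_8\le10N^2$ we get
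\[
\|N^6\Delta_5+\psi(S)\|\le80N^2+40N^2\cdot81N^2+10N^2\cdot160N^2+40N^2<N^6.
\]
Since $\|\Delta_5\|\le N^3-1$, we have $\|\psi(S)\|<N^9=E$. Every good contributes at least $E$ to the second entry of $\psi(S)$. So $S=0$, and then $\Delta_5=0$.

Now let $(t,h)=Z_4$. We know that $h\ge t-1\ge-8N>-s$. By \eqref{eq:wall} for class 5, $2Nh-t\le2N$, so $h\le1$. As $s$ divides $h$, we obtain $h=0$ and $\xi'=\xi$.

\emph{Step 4: class 8 multiplies.}
Let $(t,h)=Y_a$. Inequality \eqref{eq:pin} for $i=4$ and inequality \eqref{eq:wall} for $i=4,5,6$ read
\[
2Nh-t\ge2\xi,\qquad h-t\le2\xi,\qquad2Nh-t\le2N,\qquad h+st\le s.
\]
The first two give $h\ge0$, and $t=-2\xi$ if $h=0$. If $h\ge1$, the last two give $2N(h-1)\le t\le0$, so $(t,h)=(0,1)$. Hence $Y_a\in\{Z_4,Z_5\}$.

Let $\mu\le2s\gamma$ be the number of agents of class 8 at $Z_5$. Modulo $4sN$, the equation $\Theta=0$ says that
\[
2\mu\xi\equiv4s\beta\qquad\text{and}\qquad\mu\equiv2s\xi.
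\]
By the second congruence, $\mu=2s\rho$ for an integer $\rho$ with $0\le\rho\le\gamma$ and $\rho\equiv\xi\pmod N$. The first then gives $\rho^2\equiv\rho\xi\equiv\beta\pmod N$. So $\rho$ is a small root.
\end{proof}

\section{Matching Algorithms}

It remains to treat the cases just below our lower bounds.

\subsection{Identical goods}

\begin{theorem}\label{thm:dp}
For $\lambda=1$, \EFA{} can be solved in time polynomial in the input size and $v_{\max}$. If in addition all budgets are equal, it can be solved in polynomial time.
\end{theorem}

\begin{proof}
We may relax budget balance to $\sum_ap_a\le0$, since a surplus can be shared equally. Rounding all payments down preserves this inequality, the budgets, and the envy constraints. In a solution, $|p_a|\le mv_{\max}$ for all $a$. It therefore suffices to search for integral payments in this range.

We process the agents in the order of Lemma~\ref{lem:layers} and record all reachable tuples
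\[
\Big(x_j,\ p_j,\ \sum_{k\le j}x_k,\ \sum_{k\le j}p_k\Big).
\]
A transition checks the next agent's budget and the conditions of the lemma. We accept if a final tuple has $m$ goods and total payment at most zero. The number of tuples is polynomial in $n$, $m$, and $v_{\max}$.

Under a common budget, only the payment of agent $0$ matters. By \eqref{eq:layers}, the least amount she can pay is the minimum of $\frac1n\sum_j(n-1-j)v_{j+1}d_j$ over non-negative integers with $nx_{n-1}+\sum_j(j+1)d_j=m$. This knapsack problem is solved with $O(nm)$ arithmetic operations.
\end{proof}

\subsection{Binary multiplicities}

\begin{theorem}\label{thm:poly}
For fixed $\kappa$ and $\lambda$, \HM{} can be solved in polynomial time if (a) $\tau=1$, or (b) $\lambda=1$, or (c) $\lambda=2$ and all budgets are zero.
\end{theorem}

\begin{proof}
Let class $c$ have size $n_c$, valuation $v_c$, and budget $b_c$.

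(a) For a common valuation $v$, envy-freeness with balanced payments means that every agent has utility $u=v\cdot\bm/n$~\cite{source}. So we need an allocation with $v\cdot X_a\le u+b_a$ for all $a$. One exists if and only if $(\bm,n_1,\dots,n_\kappa)$ is a sum of integer points of
\[
\Big\{(X,z)\in\R^{\lambda+\kappa}:0\le X\le\bm,\ z\ge0,\ |z|=1,\ v\cdot X\le u+\sum_cb_cz_c\Big\}.
\]
This is a direct application of Proposition~\ref{prop:tools}(b).

(b) and (c). In case (c), assume for now that no valuation is zero. The bundles of each class $c$ then lie on a line with a known primitive direction $g_c$: in case (b) we have $g_c=1$, and in case (c) we have $v_c\cdot g_c=0$. By Lemma~\ref{lem:primitive}, we may assume that class $c$ uses only the bundle--payment pairs $(Z_c,p_c)$ and $(Z_c+g_c,\ p_c-v_c\cdot g_c)$.

We guess which classes use both pairs, and let $r_c$ count the agents with the second one. Class $c$ receives the goods $n_cZ_c+r_cg_c$ and the total payment $n_cp_c-r_c\,v_c\cdot g_c$. All conditions on a solution are now linear in the constantly many variables $Z_c,r_c,p_c$, and Proposition~\ref{prop:tools}(a) applies.

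Finally, suppose that in case (c) there is an additional class of $n_0$ agents with valuation zero. They envy nobody. They must share the remainder $S=\bm-\sum_c(n_cZ_c+r_cg_c)\ge0$, using bundles from
\[
P=\{X\in\N^2:X\le\bm,\ v_c\cdot X\le v_c\cdot Z_c\text{ for all other classes }c\}.
\]
We claim that this is possible if and only if there are $U,V\in P$ such that either $S\le n_0U$ or
\[
U_1<V_1,\qquad n_0U_1\le S_1\le n_0V_1,\qquad(S_2-n_0U_2)(V_1-U_1)\le(S_1-n_0U_1)(V_2-U_2).
\]

For necessity, note that $S/n_0$ lies in the convex hull of their bundles. The highest point of this hull on the vertical line through $S/n_0$ is a vertex $U$ or lies on a non-vertical edge $UV$.

For sufficiency, let $Q$ be the set of non-negative points dominated by $U$, or by some point of the segment $UV$, respectively. Then $Q$ is a possibly degenerate lattice polygon that contains $S/n_0$, and its lattice points lie in $P$. Triangulate $Q$ into unimodular simplices. The barycentric coordinates of $S/n_0$ in a simplex containing it are multiples of $1/n_0$, which gives the required bundles.

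Each alternative in the claim adds constantly many bounded integer variables, some linear constraints, and at most one quadratic inequality. Proposition~\ref{prop:tools}(c) decides the resulting system.
\end{proof}

Theorems~\ref{thm:three} and~\ref{thm:poly} together classify classical envy-freeness.

\begin{corollary}\label{cor:dichotomy}
Fix $\tau$ and $\lambda$. With binary multiplicities, at most $\tau$ agent types, and at most $\lambda$ good types, deciding whether a complete envy-free allocation without payments exists is NP-complete if $\tau\ge2$ and $\lambda\ge3$. Otherwise, it is polynomial-time solvable.
\end{corollary}

\section{Discussion}

Unless $\mathrm P=\mathrm{NP}$, the type-based algorithm of Bredereck et al.~\cite{source} needs both its bound on the agent types and its explicit input. Without the former, hardness begins at one good type. Without the latter, it begins at two good types, or at three if there are no payments.

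Two questions remain. We have not minimized the number of classes in Theorem~\ref{thm:two}, so two good types with payments and two to eight classes are not classified. Moreover, all our reductions use large values. For identical goods this is unavoidable by Theorem~\ref{thm:dp}, but we do not know whether \EFA{} is strongly NP-hard for two good types.

\end{document}
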